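\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\wb}{\bar{w}}
\newcommand{\wt}{\tilde{w}}
\newcommand{\wase}{\hat{w}_{\mathrm{LS}}}
\newcommand{\wlse}{\check{w}_{\mathrm{LS}}}
\newcommand{\wml}{\hat{w}_{\mathrm{ML}}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\Dt}{\tilde{\Delta}}
\newcommand{\St}{\tilde{\Sigma}}
\newcommand{\inlaw}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\RDPG}{RDPG}

\title{A short proof of the limit theorems for out-of-sample spectral embeddings}
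\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vertex that arrives after a graph has been embedded can be placed in the
embedding by least squares. Levin, Roosta, Tang, Mahoney and Priebe gave central
limit theorems for this procedure under the random dot product graph, one for
the adjacency spectral embedding and one for the Laplacian spectral embedding.
We prove both by one short argument, which uses only Hoeffding's inequality,
Weyl's inequality, a net on the sphere and the classical central limit theorem.
Their concentration inequalities follow as well. The argument also shows that
the Laplacian theorem, as stated in the 2019 arXiv version, needs a correction.
The stated covariance is right when the center is normalized by the conditional
expected degree of the new vertex. With the stated center, a rank-one term must
be added. We prove both forms, and show that no choice of orthogonal alignment
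removes the extra term.
\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral embeddings represent the vertices of a graph as points in $\R^d$, using
the leading eigenvectors of a matrix built from the graph. The adjacency matrix
gives the adjacency spectral embedding \citep[ASE;][]{Sussman2012}, and the
normalized Laplacian gives the Laplacian spectral embedding
\citep[LSE;][]{TangPriebe2018}. When a new vertex appears, one can avoid a second
eigendecomposition by regressing its edges on the points already computed. This
is the least-squares \emph{out-of-sample} (OOS) extension.

The main result of \citet{Levin2019} is that, in a random dot product graph,
this extension is asymptotically normal for both embeddings. The purpose of the
present paper is to give a simpler proof. All theorem numbers and comments
concerning that work refer to its arXiv version of October 2019. We have not
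compared the text of the later journal version.

\subsection{Background}

Out-of-sample extensions of spectral methods were developed by
\citet{Bengio2004}. For the ASE, an error bound is due to \citet{Tang2013} and
the central limit theorem to \citet{Levin2018}. \citet{Levin2019} added the LSE.
More recently, \citet{Kumar2026} have studied such extensions as a subsampling
device.

\citet{Levin2019} treat the two embeddings separately, each time comparing
sample eigenvectors with population eigenvectors. This requires the Davis--Kahan
theorem, matrix concentration inequalities, and lemmas showing that the matrix
aligning the two bases nearly commutes with square roots of the eigenvalues
\citep{Lyzinski2017,TangPriebe2018}. For the LSE it also requires a uniform
bound on the in-sample errors, which rests on the expansion behind the central
limit theorem of \citet{TangPriebe2018}. Similar steps occur in other treatments
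of the in-sample problem. The concise argument of \citet{Cape2019} combines
approximate commutation with a matrix series. \citet{ParkHao2026} handle a family
containing both embeddings by following Tang and Priebe and Taylor expanding the
normalized matrix.

We work instead with the matrix $Z$ that the extension applies to the new edges,
and never introduce population eigenvectors or a population Laplacian. Let $A$ be
the adjacency matrix and $X$ the matrix of latent positions. For both embeddings
$Z^TAZ=I$, and so
\[
 (X^TZ)^T(X^TZ)=I-Z^T(A-XX^T)Z .
\]
The last term is small. Hence $X^TZ$ is nearly orthogonal, and it supplies the
alignment with no eigenvalues left to commute. This leads to the following
results.
\begin{itemize}
\item Up to a negligible error, each OOS extension is a rotated and rescaled
weighted regression on the true latent positions (Lemma~\ref{lem:key}).
\item Both central limit theorems follow (Theorems~\ref{thm:ase}
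and~\ref{thm:lse}). The Laplacian one has to be corrected, since it is false in
general as originally stated (Corollary~\ref{cor:false}).
\item The three concentration inequalities of \citet{Levin2019} follow too,
together with the in-sample bounds that they use (Theorem~\ref{thm:rates}).
\end{itemize}

Several ingredients are borrowed. Writing the Laplacian eigenproblem as a
generalized eigenproblem for $A$ is standard \citep{ShiMalik2000}. Projecting an
eigenvalue equation away from the signal space is the basic step of
\citet{DavisKahan1970}. Bounding a quadratic form of the noise by moving it to a
fixed subspace is familiar from \citet{Lyzinski2017} and \citet{Cape2019}.
Simplifying proofs by a well-chosen, nonorthogonal alignment matrix has a
precedent in factor analysis \citep{BaiNg2020}. The conditional independence of
the new edges is used as in \citet{Tang2013} and \citet{Levin2019}, and the
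concavity argument for the likelihood-based extension is that of
\citet{Levin2018}. Our contribution is the joint treatment through $Z$, and the
correction.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|M\|_{2,\infty}$
for the largest norm of a row of $M$, so that $\|M\|_{2,\infty}\le\|M\|$. A
statement holds \emph{eventually} if, with probability one, it holds for all
large $n$. We write $M=O(g)$ if $\|M\|\le Cg$ eventually, for a nonrandom
constant $C$. The dimension $d$ and the latent position distribution are fixed.
Throughout,
\[
 \delta=\sqrt{(\log n)/n}.
\]
All inverses and square roots below will be seen to exist eventually. For
definiteness, they are set to zero when they do not.

\subsection{Roadmap}

Section~\ref{sec:oos} defines the model and the extensions, and
Section~\ref{sec:theory} states the results. Section~\ref{sec:example} checks the
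correction in a case with a closed form, and Section~\ref{sec:disc} concludes.
The proofs are in the appendices. The central limit theorems need only
Appendices~\ref{apx:tech} and~\ref{apx:clt}.

\section{Out-of-sample Extensions of the Two Embeddings}\label{sec:oos}

\begin{definition}[Random dot product graph; \citealp{Young2007}]
Let $F$ be a distribution on $\R^d$ with $0\le x^Ty\le1$ for all
$x,y\in\supp F$. Let $X\in\R^{n\times d}$ have rows $X_1,\dots,X_n$ drawn
independently from $F$. Let $A$ be symmetric with zero diagonal, and given $X$
let its entries $A_{ij}$, $i<j$, be independent Bernoulli variables with means
$X_i^TX_j$. We then write $(A,X)\sim\RDPG(F,n)$.
\end{definition}

Note that $\|X_i\|\le1$, so $\|X\|\le\sqrt n$. Put $\mu=\E X_1$ and
$\Delta=\E X_1X_1^T$. As in \citet{Levin2019}, $\Delta$ is assumed invertible.

The out-of-sample vertex $v$ has a fixed latent position $\wb\in\supp F$. Its
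edges form a vector $a\in\{0,1\}^n$ whose entries, given $(A,X)$, are independent
Bernoulli variables with means $X_i^T\wb$. We write
\[
 d_v=\sum_{i=1}^n a_i,\qquad t_v=\sum_{i=1}^nX_i^T\wb,\qquad m=\mu^T\wb .
\]
Thus the degree $d_v$ has conditional mean $t_v$ and unconditional mean $nm$.

\subsection{Extensions of the ASE}

Let the diagonal matrix $\hat S$ hold the $d$ largest eigenvalues of $A$, and let
the columns of $\hat U$ be corresponding orthonormal eigenvectors. The ASE is
$\hat X=\hat U\hat S^{1/2}$, and its least-squares extension is
\begin{equation}\label{eq:wase}
 \wase=\arg\min_w\|a-\hat Xw\|=\hat S^{-1/2}\hat U^Ta .
\end{equation}
Given $\epsilon>0$, the maximum-likelihood extension $\wml$ maximizes
\[
 \sum_{i=1}^n\left[a_i\log\hat X_i^Tw+(1-a_i)\log(1-\hat X_i^Tw)\right]
\]
subject to $\epsilon\le\hat X_i^Tw\le1-\epsilon$ for all $i$.

\subsection{Extension of the LSE}

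Let $D$ be the diagonal matrix of degrees $d_i=\sum_jA_{ij}$. Define $\check S$
and $\check U$ as above, with $L=D^{-1/2}AD^{-1/2}$ in place of $A$. The LSE is
$\check X=\check U\check S^{1/2}$, and its least-squares extension is
\begin{equation}\label{eq:wlse}
 \wlse=\arg\min_w\big\|d_v^{-1/2}D^{-1/2}a-\check Xw\big\|
 =d_v^{-1/2}\check S^{-1/2}\check U^TD^{-1/2}a .
\end{equation}
The matrix $\check X$ estimates $\tilde X=T^{-1/2}X$, where $T$ is diagonal with
entries $t_i=\sum_jX_i^TX_j$, and $\wlse$ estimates $\wt=\wb/\sqrt{nm}$.
Whenever the LSE is concerned we assume that, for some $\eta>0$,
\begin{equation}\label{eq:eta}
 \mu^Tx\ge\eta\quad\text{for all }x\in\supp F .
\end{equation}
This is implied by the hypothesis of \citet{Levin2019} that
$\eta\le x^Ty\le1-\eta$ on $\supp F$. We put $\Dt=\E[X_1X_1^T/\mu^TX_1]$, which
is invertible because $\Dt\succeq\Delta$.

\section{Theoretical Results}\label{sec:theory}

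In this section $(A,X)\sim\RDPG(F,n)$ and $\wb\in\supp F$. One sequence of
orthogonal matrices $Q$ serves in all three theorems for the ASE, and one
sequence $\Qt$ for the LSE. Both are constructed in Lemma~\ref{lem:key} and
depend only on $(A,X)$.

\subsection{Rates of convergence}

\begin{theorem}\label{thm:rates}
There are sequences of orthogonal matrices $Q,\Qt\in\R^{d\times d}$ with the
following properties.
\begin{enumerate}
\item[(i)] $\|\hat X-XQ\|_{2,\infty}=O(\delta)$ and $Q\wase-\wb=O(\delta)$.
\item[(ii)] If $\eta\le x^Ty\le1-\eta$ for all $x,y\in\supp F$ and
$0<\epsilon<\eta$, then $Q\wml-\wb=O(\delta)$.
\item[(iii)] Under \eqref{eq:eta},
$\|\check X-\tilde X\Qt\|_{2,\infty}=O(\delta/\sqrt n)$ and
$\Qt\wlse-\wt=O(\delta/\sqrt n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (i) and (iii) are read off from Lemma~\ref{lem:key}, and (ii) follows from
(i) by concavity. See Appendix~\ref{apx:rates}.
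\end{proof}

This contains Lemma~1 and Theorems~1--3 of \citet{Levin2019}, where the ASE rates
are stated as $n^{-1/2}\log n$.

\subsection{Central limit theorems}

The first result is Theorem~4 of \citet{Levin2019}.

\begin{theorem}\label{thm:ase}
We have $\sqrt n\,(Q\wase-\wb)\inlaw\calN(0,\Sigma_{F,\wb})$, where
\[
 \Sigma_{F,\wb}
 =\Delta^{-1}\,\E\big[X_1^T\wb\,(1-X_1^T\wb)\,X_1X_1^T\big]\,\Delta^{-1}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:key} reduces the left side to a normalized sum of bounded i.i.d.\
vectors. See Appendix~\ref{apx:clt}.
\end{proof}

For the LSE there are two natural centers, according to which mean of $d_v$ is
used.

\begin{theorem}\label{thm:lse}
Assume \eqref{eq:eta}. Put $\tau^2=\Var(X_1^T\wb)$ and
\[
 \St_{F,\wb}=\E\left[\frac{X_1^T\wb\,(1-X_1^T\wb)}{m}
 \left(\frac{\Dt^{-1}X_1}{\mu^TX_1}-\frac{\wb}{2m}\right)
 \left(\frac{\Dt^{-1}X_1}{\mu^TX_1}-\frac{\wb}{2m}\right)^T\right].
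\]
Then
\begin{align}
 n\left(\Qt\wlse-\frac{\wb}{\sqrt{t_v}}\right)
 &\inlaw\calN\big(0,\St_{F,\wb}\big),\label{eq:clt1}\\
 n\left(\Qt\wlse-\frac{\wb}{\sqrt{nm}}\right)
 &\inlaw\calN\left(0,\St_{F,\wb}+\frac{\tau^2}{4m^3}\,\wb\wb^T\right).
 \label{eq:clt2}
\end{align}
\end{theorem}
\begin{proof}
The only step beyond the ASE case is to linearize the scalar $d_v^{-1/2}$. See
Appendix~\ref{apx:clt}.
\end{proof}

Theorem~5 of \citet{Levin2019} pairs the center $\wt$ of \eqref{eq:clt2} with the
covariance of \eqref{eq:clt1}. If $\tau=0$, this is exactly \eqref{eq:clt2}. In
every other case it fails, however the alignment is chosen.

\begin{corollary}\label{cor:false}
Assume \eqref{eq:eta} and $\tau>0$. There is no sequence of orthogonal matrices
$Q'$, random or not, for which $n(Q'\wlse-\wt)\inlaw\calN(0,\St_{F,\wb})$.
\end{corollary}
\begin{proof}
Suppose that $\xi=n(Q'\wlse-\wt)\inlaw\calN(0,\Sigma')$. Since
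$\|\wlse\|=\|\wt+\xi/n\|$,
\[
 \frac{\sqrt m\,n^{3/2}}{2}\big(\|\wlse\|^2-\|\wt\|^2\big)
 =\wb^T\xi+\frac{\sqrt m\,\|\xi\|^2}{2\sqrt n}\inlaw\calN(0,\wb^T\Sigma'\wb).
\]
The left side does not involve $Q'$. Comparing with the choice $Q'=\Qt$ and using
\eqref{eq:clt2} gives $\wb^T(\Sigma'-\St_{F,\wb})\wb=\tau^2\|\wb\|^4/(4m^3)>0$.
\end{proof}

\begin{remark}[Origin of the discrepancy]
In Appendix~F of \citet{Levin2019}, the vector
$n\tilde X^T(d_v^{-1/2}D^{-1/2}a-\tilde X\wt)$ is split into three terms. Their
sum has $\wb/\sqrt{t_v}$ in place of $\wt$, so from that point on the calculation
concerns \eqref{eq:clt1}. The two centers differ at order $1/n$, which is the
scale of the theorem. \citet[Section~3]{TangPriebe2018} normalize by conditional
expected degrees in their in-sample theorem, and observe for block models that a
deterministic center would introduce a further random term.
\end{remark}

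\section{A One-dimensional Example}\label{sec:example}

The correction can be checked without Lemma~\ref{lem:key}. Let $d=1$, with $F$
supported in a compact subset of $(0,1)$. The graph is connected with probability
tending to one, and then the top eigenvalue of $L$ is $1$, with eigenvector
$(\sqrt{d_i})_{i\le n}$. So \eqref{eq:wlse} becomes, up to sign,
\[
 \wlse=\Big(d_v\Big/\sum_id_i\Big)^{1/2}.
\]
Given $X$, the sum $\sum_id_i$ has mean within $n$ of $(\sum_iX_i)^2$ and standard
deviation at most $n$. Hence $\sqrt n\,\wlse=\sqrt{\bar a}/\bar X+O_P(1/n)$, where
$\bar a$ and $\bar X$ are the sample means of the $a_i$ and the $X_i$. Since
$\operatorname{Cov}(a_1,X_1)=\wb\Var X_1$ and $m=\mu\wb$, the delta method shows
that $n(\wlse-\wt)$ is asymptotically normal with variance
\[
 \frac{m(1-m)}{4m\mu^2}-\frac{\wb\Var X_1}{\mu^3}+\frac{m\Var X_1}{\mu^4}
 =\frac{1-m}{4\mu^2}.
\]
Here $\Dt=1$ and $\St_{F,\wb}=\{m(1-m)-\tau^2\}/(4m\mu^2)$. The difference is
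$\tau^2\wb^2/(4m^3)$, in agreement with \eqref{eq:clt2}. For $F$ uniform on
$\{0.3,0.9\}$ and $\wb=0.9$, the limiting variance is about $0.319$, while
$\St_{F,\wb}$ is about $0.226$.

\section{Discussion and Conclusion}\label{sec:disc}

To first order, the extension of the ASE is ordinary least squares on the true
latent positions. The extension of the LSE is least squares with weights
$1/\mu^TX_i$, divided by $\sqrt{d_v}$. The in-sample degrees enter the central
limit theorems through a single norm bound and are never expanded. No in-sample
limit theory is needed, and the uniform in-sample bounds are obtained as
consequences. We have kept to the dense, positive semidefinite, fixed-rank model
of \citet{Levin2019}. Sparse graphs would call for variance-sensitive
replacements for Lemma~\ref{lem:conc}.

\appendix

\section{Technical Results Common to Both Embeddings}\label{apx:tech}

Besides the i.i.d.\ central limit theorem, we use three standard facts.
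\begin{itemize}
\item \emph{Hoeffding's inequality} \citep[Theorem~2]{Hoeffding1963}. If the
$\xi_k$ are independent and lie in intervals of lengths $c_k$, then
$|\sum_k(\xi_k-\E\xi_k)|\le t\,(\sum_kc_k^2)^{1/2}$ except with probability
$2e^{-2t^2}$. Unless stated otherwise we take $t=\sqrt{2\log n}$. By the
Borel--Cantelli lemma, any $O(n)$ such bounds then hold together eventually.
\item \emph{Weyl's inequality} \citep[Corollary~III.2.6]{Bhatia1997}. The $k$th
largest eigenvalues of symmetric matrices $M$ and $M'$ differ by at most
$\|M-M'\|$.
\item \emph{Nets} \citep[Lemmas~5.2 and~5.4]{Vershynin2012}. There is a set of at
most $9^n$ unit vectors in $\R^n$ over which $\max_x|x^TMx|\ge\|M\|/2$ for every
symmetric $M$.
\end{itemize}

To treat the two embeddings together, define
\[
\begin{array}{llll}
 \text{for the ASE:}& B=I,& H=I,& \Gamma=\Delta;\\[2pt]
 \text{for the LSE:}& B=D/n,& H=\diag(\mu^TX_1,\dots,\mu^TX_n),& \Gamma=\Dt .
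\end{array}
\]
Let $S$ and $U$ hold the top $d$ eigenvalues and eigenvectors of
$B^{-1/2}AB^{-1/2}$, which is $A$ or $nL$. Set
\[
 Z=B^{-1/2}US^{-1/2},\qquad V=H^{-1}X(X^TH^{-1}X)^{-1},\qquad
 E=A-XX^T,\qquad r=a-X\wb .
\]
In the respective cases, \eqref{eq:wase} and \eqref{eq:wlse} read
\begin{equation}\label{eq:Za}
 \wase=Z^Ta,\qquad \wlse=d_v^{-1/2}Z^Ta .
\end{equation}
In both cases, the definition of $U$ and $S$ gives
\begin{equation}\label{eq:ident}
 Z=B^{-1}AZS^{-1},\qquad Z^TAZ=I .
\end{equation}
Note that $V$ depends only on $X$. In the appendices, $Q$ stands for $\Qt$ when
the embedding is the LSE.

\begin{lemma}\label{lem:conc}
For either embedding, the following bounds hold.
\begin{enumerate}
\item[(a)] $X^TH^{-1}X/n=\Gamma+O(\delta)$ and $V=O(n^{-1/2})$.
\item[(b)] $B^{-1}=H^{-1}+O(\delta)=O(1)$, and both $d_v$ and $t_v$ are
$nm+O(n\delta)$.
\item[(c)] $E=O(\sqrt n)$ and $V^TEV=O(\delta/\sqrt n)$.
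\item[(d)] If $Y\in\R^{n\times d}$ is a function of $(A,X)$, then
$Y^Tr=O(\|Y\|\sqrt{\log n})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is an application of Hoeffding's inequality.

(a) The matrix $X^TH^{-1}X/n$ is an average of bounded i.i.d.\ matrices with
invertible mean $\Gamma$. The bound on $V$ follows because $H^{-1}X=O(\sqrt n)$.

(b) Given $X_i$ alone, the $A_{ij}$ with $j\ne i$ are independent with mean
$\mu^TX_i$. So $B=H+O(\delta)$ for the LSE, and \eqref{eq:eta} allows us to
invert. Each of $d_v$ and $t_v$ is a sum of $n$ i.i.d.\ variables in $[0,1]$ with
mean $m$.

(c) Condition on $X$. For fixed unit vectors $x$ and $y$,
\[
 x^TEy=\sum_{i<j}(x_iy_j+x_jy_i)E_{ij}-\sum_ix_iy_i\|X_i\|^2 .
\]
The squared coefficients in the first sum total at most $2$, and the second sum
has absolute value at most $1$. Hence
\begin{equation}\label{eq:bilinear}
 \Pr\big[\,|x^TEy|>1+t\mid X\,\big]\le2e^{-t^2}.
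\end{equation}
Taking $t=2\sqrt{\log n}$, with $x$ and $y$ normalized columns of $V$, bounds
$V^TEV$. Taking $t=2\sqrt n$, with $x=y$ ranging over the net, bounds $E$,
because $9^ne^{-4n}$ is summable.

(d) Given $(A,X)$, the $r_i$ are independent and centered, and each lies in an
interval of length $1$. Apply the inequality to each column of $Y$.
\end{proof}

The next lemma contains all of the spectral analysis.

\begin{lemma}\label{lem:key}
For either embedding there is an orthogonal matrix $Q$, a function of $(A,X)$,
such that
\begin{equation}\label{eq:key}
 X^TZ=Q+O(\delta/\sqrt n),\qquad Z=VQ+O(\delta/\sqrt n),
\end{equation}
and
\begin{equation}\label{eq:expansion}
 QZ^Ta-\wb=\frac1n\sum_{i=1}^nr_i\,\frac{\Gamma^{-1}X_i}{H_{ii}}+O(\delta^2)
 =O(\delta).
\end{equation}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:conc} throughout. The matrix $B^{-1/2}AB^{-1/2}$ is within
$O(\sqrt n)$ of $B^{-1/2}XX^TB^{-1/2}$, whose nonzero eigenvalues are those of
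$X^TB^{-1}X=n\Gamma+O(n\delta)$. By Weyl's inequality, its top $d$ eigenvalues
are eventually positive and of order $n$, and the rest are $O(\sqrt n)$. (So
ordering eigenvalues by magnitude would give the same embedding.) Thus
$S^{-1}=O(1/n)$ and $Z=O(n^{-1/2})$, and the matrix $W=X^TZ$ is $O(1)$.

The matrix $I-VX^T$ is $O(1)$ and annihilates $H^{-1}X$. Also
\[
 B^{-1}A-H^{-1}XX^T=(B^{-1}-H^{-1})A+H^{-1}E=O(n\delta),
\]
since $\|A\|\le n$. The first identity in \eqref{eq:ident} therefore gives
\[
 R:=Z-VW=(I-VX^T)Z=(I-VX^T)(B^{-1}A-H^{-1}XX^T)ZS^{-1}=O(\delta/\sqrt n).
\]
Since $EZ$ and $EV$ are $O(1)$, the second identity gives
\[
 I-W^TW=Z^TEZ=W^T(V^TEV)W+W^T(EV)^TR+R^TEZ=O(\delta/\sqrt n).
\]
Let $Q$ be the orthogonal factor in a polar decomposition of $W$. Every singular
value $\sigma$ of $W$ satisfies $|\sigma-1|\le|\sigma^2-1|$, so
$\|W-Q\|\le\|I-W^TW\|$. Together with $Z-VQ=R+V(W-Q)$, this proves
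\eqref{eq:key}.

Finally, substituting $a=X\wb+r$,
\[
 QZ^Ta-\wb=V^Tr+Q(W-Q)^T\wb+Q(Z-VQ)^Tr .
\]
The last two terms are $O(\delta^2)$ by \eqref{eq:key} and
Lemma~\ref{lem:conc}(d). By parts (a) and (d),
$V^Tr=(\Gamma^{-1}+O(\delta))\,X^TH^{-1}r/n$ and $X^TH^{-1}r/n=O(\delta)$. This
proves \eqref{eq:expansion}.
\end{proof}

\section{Proof of the Concentration Inequalities}\label{apx:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}, parts (i) and (iii)]
The out-of-sample bounds follow from \eqref{eq:Za} and \eqref{eq:expansion},
using $d_v^{-1/2}=(nm)^{-1/2}(1+O(\delta))$ for the LSE. For the in-sample
bounds, write
\[
 AZ-XQ=X(X^TZ-Q)+E(Z-VQ)+EVQ .
\]
The first two terms are $O(\delta)$ by \eqref{eq:key}. Apply \eqref{eq:bilinear}
with $t=2\sqrt{\log n}$, with $x$ a coordinate vector, and with $y$ proportional
to a column of $V$ or to the all-ones vector. A union bound gives
$\|EV\|_{2,\infty}=O(\delta)$ and $D-T=O(n\delta)$. Hence
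$\|AZ-XQ\|_{2,\infty}=O(\delta)$.

For the ASE, $\hat X=AZ$, which proves (i). For the LSE, $\check X=D^{-1/2}AZ$, so
\[
 \check X-\tilde XQ=D^{-1/2}(AZ-XQ)+(D^{-1/2}-T^{-1/2})XQ .
\]
By Lemma~\ref{lem:conc}(b), $D^{-1/2}=O(n^{-1/2})$, and therefore
$D^{-1/2}-T^{-1/2}=O(\delta/\sqrt n)$. Both matrices are diagonal and
$\|X\|_{2,\infty}\le1$, so (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}, part (ii)]
Put $y_i=Q\hat X_i$, so that $\max_i\|y_i-X_i\|=O(\delta)$ by (i). The vector
$u=Q\wml$ maximizes
\[
 \ell(w)=\sum_i\left[a_i\log y_i^Tw+(1-a_i)\log(1-y_i^Tw)\right]
\]
over the convex set where $\epsilon\le y_i^Tw\le1-\epsilon$ for all $i$.
Eventually $\sum_iy_iy_i^T=n\Delta+O(n\delta)\succeq2cnI$ for a constant $c>0$,
so this set is compact. It eventually contains $\wb$, because $\epsilon<\eta$. On
it, $-\nabla^2\ell\succeq\sum_iy_iy_i^T$. Taylor's theorem gives
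\[
 0\le\ell(u)-\ell(\wb)\le\|\nabla\ell(\wb)\|\,\|u-\wb\|-cn\|u-\wb\|^2,
\]
so it suffices to show that $\nabla\ell(\wb)=O(n\delta)$. We have
\[
 \nabla\ell(\wb)=\sum_i\frac{(a_i-y_i^T\wb)\,y_i}{y_i^T\wb\,(1-y_i^T\wb)}
 =\sum_i\frac{r_iX_i}{X_i^T\wb\,(1-X_i^T\wb)}+O(n\delta),
\]
since all denominators are bounded away from zero. The last sum is $O(n\delta)$
by Lemma~\ref{lem:conc}(d).
\end{proof}

\section{Proof of the Central Limit Theorems}\label{apx:clt}

The pairs $(X_i,r_i)$ are i.i.d.\ and bounded, with
\begin{equation}\label{eq:moments}
 \E[r_i\mid X_i]=0,\qquad \E[r_i^2\mid X_i]=X_i^T\wb\,(1-X_i^T\wb).
\end{equation}
Since $\sqrt n\,\delta^2\to0$, remainders of that order do not affect limits in
law.

\begin{proof}[Proof of Theorem~\ref{thm:ase}]
By \eqref{eq:Za} and \eqref{eq:expansion},
\[
 \sqrt n\,(Q\wase-\wb)=\frac1{\sqrt n}\sum_{i=1}^nr_i\,\Delta^{-1}X_i
 +O(\sqrt n\,\delta^2).
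\]
By \eqref{eq:moments}, the summands have mean zero and covariance
$\Sigma_{F,\wb}$. The classical central limit theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lse}]
Let $s$ be either $t_v$ or $nm$. By \eqref{eq:Za},
\[
 Q\wlse-s^{-1/2}\wb=d_v^{-1/2}(QZ^Ta-\wb)+(d_v^{-1/2}-s^{-1/2})\,\wb .
\]
Since $m\ge\eta$, Lemma~\ref{lem:conc}(b) and the mean value theorem give
\[
 d_v^{-1/2}=\frac{1+O(\delta)}{\sqrt{nm}},\qquad
 d_v^{-1/2}-s^{-1/2}=-\frac{d_v-s}{2(nm)^{3/2}}\,(1+O(\delta)),\qquad
 d_v-s=O(n\delta).
\]
Combining these with \eqref{eq:expansion},
\begin{equation}\label{eq:final}
 n\big(Q\wlse-s^{-1/2}\wb\big)
 =\frac1{\sqrt{nm}}\left[\sum_{i=1}^nr_i\,\frac{\Dt^{-1}X_i}{\mu^TX_i}
 -(d_v-s)\frac{\wb}{2m}\right]+O(\sqrt n\,\delta^2).
\end{equation}
Define
\[
 g_i=\frac{r_i}{\sqrt m}\left(\frac{\Dt^{-1}X_i}{\mu^TX_i}-\frac{\wb}{2m}\right),
 \qquad h_i=-\frac{X_i^T\wb-m}{2m^{3/2}}\,\wb .
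\]
We have $d_v-t_v=\sum_ir_i$ and $t_v-nm=\sum_i(X_i^T\wb-m)$. So the main term of
\eqref{eq:final} is $n^{-1/2}\sum_ig_i$ when $s=t_v$, and
$n^{-1/2}\sum_i(g_i+h_i)$ when $s=nm$. The pairs $(g_i,h_i)$ are i.i.d., bounded
and centered. By \eqref{eq:moments},
\[
 \E g_1g_1^T=\St_{F,\wb},\qquad \E g_1h_1^T=0,\qquad
 \E h_1h_1^T=\frac{\tau^2}{4m^3}\,\wb\wb^T .
\]
The classical central limit theorem now yields \eqref{eq:clt1} and
\eqref{eq:clt2}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai and Ng(2020)]{BaiNg2020}
J.~Bai and S.~Ng. Simpler proofs for approximate factor models of large
dimensions. arXiv:2008.00254, 2020.

\bibitem[Bengio et~al.(2004)]{Bengio2004}
Y.~Bengio, J.-F. Paiement, P.~Vincent, O.~Delalleau, N.~Le~Roux and M.~Ouimet.
Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral
clustering. In \emph{Advances in Neural Information Processing Systems 16}, 2004.

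\bibitem[Bhatia(1997)]{Bhatia1997}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Cape et~al.(2019)]{Cape2019}
J.~Cape, M.~Tang and C.~E. Priebe. Signal-plus-noise matrix models: eigenvector
deviations and fluctuations. \emph{Biometrika}, 106:243--250, 2019.

\bibitem[Davis and Kahan(1970)]{DavisKahan1970}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis}, 7:1--46, 1970.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kumar et~al.(2026)]{Kumar2026}
A.~Kumar, M.~Tang and S.~Sengupta. Predictive subsampling for scalable inference
in networks. arXiv:2602.16041, 2026.

\bibitem[Levin et~al.(2018)]{Levin2018}
K.~Levin, F.~Roosta-Khorasani, M.~W. Mahoney and C.~E. Priebe. Out-of-sample
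extension of graph adjacency spectral embedding. In \emph{Proceedings of the 35th
International Conference on Machine Learning}, PMLR 80:2975--2984, 2018.

\bibitem[Levin et~al.(2019)]{Levin2019}
K.~Levin, F.~Roosta, M.~Tang, M.~W. Mahoney and C.~E. Priebe. Limit theorems for
out-of-sample extensions of the adjacency and Laplacian spectral embeddings.
arXiv:1910.00423, 2019. Journal version: \emph{Journal of Machine Learning
Research}, 22(194):1--59, 2021.

\bibitem[Lyzinski et~al.(2017)]{Lyzinski2017}
V.~Lyzinski, M.~Tang, A.~Athreya, Y.~Park and C.~E. Priebe. Community detection
and classification in hierarchical stochastic blockmodels. \emph{IEEE
Transactions on Network Science and Engineering}, 4:13--26, 2017.

\bibitem[Park and Hao(2026)]{ParkHao2026}
J.~Park and N.~Hao. Spectral embeddings of degree-$\alpha$ Laplacians in random
dot product graphs. arXiv:2608.10845, 2026.

\bibitem[Shi and Malik(2000)]{ShiMalik2000}
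J.~Shi and J.~Malik. Normalized cuts and image segmentation. \emph{IEEE
Transactions on Pattern Analysis and Machine Intelligence}, 22:888--905, 2000.

\bibitem[Sussman et~al.(2012)]{Sussman2012}
D.~L. Sussman, M.~Tang, D.~E. Fishkind and C.~E. Priebe. A consistent adjacency
spectral embedding for stochastic blockmodel graphs. \emph{Journal of the
American Statistical Association}, 107:1119--1128, 2012.

\bibitem[Tang et~al.(2013)]{Tang2013}
M.~Tang, Y.~Park and C.~E. Priebe. Out-of-sample extension for latent position
graphs. arXiv:1305.4893, 2013.

\bibitem[Tang and Priebe(2018)]{TangPriebe2018}
M.~Tang and C.~E. Priebe. Limit theorems for eigenvectors of the normalized
Laplacian for random graphs. \emph{Annals of Statistics}, 46:2360--2415, 2018.
arXiv:1607.08601.

\bibitem[Vershynin(2012)]{Vershynin2012}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In
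\emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge
University Press, 2012.

\bibitem[Young and Scheinerman(2007)]{Young2007}
S.~J. Young and E.~R. Scheinerman. Random dot product graph models for social
networks. In \emph{Algorithms and Models for the Web-Graph}, pages 138--149.
Springer, 2007.

\end{thebibliography}
\end{document}
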